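# Sharp Error Rates for CP Low-rank Tensor Stochastic Regression with Persistent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for regressions between tensor-valued time series usually deteriorate polynomially in the condition number $\kappa$ of the predictor spectrum. For least squares under a CANDECOMP/PARAFAC (CP) rank constraint with $D$ parameters and a fixed tensor order, Li and Zheng (2025) require a sample size $T\gtrsim\kappa^2D$ and obtain squared errors of order $\kappa D/T$. We show that the true dependence on $\kappa$ is logarithmic. Under weaker assumptions, the same estimator needs only $T\gtrsim Q\log(2\kappa)$, and its squared errors are at most of order $\{D+D_*\log(1+\kappa Q/T)\}/T$. Here $Q\le D_*\le D$, and $Q$ does not involve the response dimensions. For moderate ranks and $\kappa\le e^Q$, no estimator can improve either the prediction rate or the sample size, even for stationary Gaussian data. The upper bounds extend to sparse factors and to tensor autoregressions of any lag order, including those with unit roots.

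*Keywords*: CP decomposition; Condition number; High-dimensional time series; Minimax rate; Tensor autoregression.

*MSC2020 subject classifications*: Primary 62M10; secondary 62C20, 62H12.

## 1 Introduction

Many economic and environmental data sets are sequences of multi-way arrays. A regression between two such sequences has a very large coefficient tensor, and a low-rank constraint is the usual way to make it estimable. The series also tend to be persistent. Non-asymptotic theory commonly measures persistence by the ratio $\kappa=\kappa_2/\kappa_1$ of the largest to the smallest eigenvalue of the predictor spectral density, and pays a power of $\kappa$ for it (Basu and Michailidis, 2015; Wang et al., 2024). The price is substantial: an AR(1) predictor with coefficient $0.9$ already has $\kappa^2>10^5$.

The closest work to ours is Li and Zheng (2025), who introduced tensor stochastic regression with a CP low-rank coefficient. Let $N$ be the order of the coefficient tensor, $D$ the number of entries in its factors, and $\nu^2$ the noise level. Their Theorem 1 assumes $T\gtrsim\kappa^2D\log N$. It bounds both the prediction error and $\kappa_1$ times the squared estimation error by a multiple of $\nu^2\kappa D\log N/T$. Related complexity bounds for CP low-rank tensors are due to Zhou et al. (2020), with a term exponential in $N$, and to Zhang and Kileel (2023), with a logarithm of the ambient dimension.

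For linear parameter spaces, logarithmic dependence on conditioning is familiar from self-normalized martingale inequalities (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011; Simchowitz et al., 2018; Zheng and Cheng, 2021). Applied to tensor regression, these results pay for the ambient dimension. Ziemann and Tu (2022) treat nonlinear classes, after a burn-in period that depends on mixing. In the other direction, Khamaru et al. (2021) and Lattimore (2023) show that a logarithm is unavoidable for certain adaptively collected designs, and Chen et al. (2026) rule out nontrivial scale-invariant bounds for unrestricted multivariate designs. Those constructions do not give stationary linear processes. For stationary data, Mikusheva and Sølvsten (2023) show that feedback from the errors to future predictors can seriously bias least squares. To our knowledge, the optimal rate as a function of $\kappa$ has not been determined.

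This paper makes three contributions.

- We strengthen the main theorem of Li and Zheng (2025). The factors $\kappa^2$ in the sample size and $\kappa$ in the error are replaced by logarithms, and the response dimensions drop out of the sample size. Neither stationarity nor uniqueness of the decomposition is needed.
- We prove a matching minimax lower bound for prediction within their own class of stationary processes. The logarithm, including its argument $\kappa Q/T$, is therefore intrinsic to the problem.
- We obtain the corresponding improvements for sparse factors and for autoregression. The product of the sparsity levels becomes a sum, and the squared lag-order factor in the sample size becomes linear.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the supplement that follows Section 4.

## 2 Tensor stochastic regression

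### 2.1 Notation and tensor algebra

We write $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_0$ for the number of nonzero entries. The eigenvalues of a symmetric matrix are denoted by $\lambda_i(\cdot)$, and $\preceq$ is the semidefinite order. A tensor of order $N$ has CP rank at most $R$ if it is a sum of outer products

$$
\mathcal B=\sum_{r=1}^R\beta_{r,1}\circ\cdots\circ\beta_{r,N}. \tag{2.1}
$$

The letters $c$ and $C$, and the relations $\lesssim$ and $\asymp$, involve positive constants that depend at most on $\sigma_x$ in Assumption 2 below.

### 2.2 Model formulation

The response $\mathcal Y_t\in\mathbb R^{p_1\times\cdots\times p_m}$ and the predictor $\mathcal X_t\in\mathbb R^{q_1\times\cdots\times q_n}$ satisfy

$$
\mathcal Y_t=\langle\mathcal B^*,\mathcal X_t\rangle+\mathcal E_t,\qquad 1\le t\le T. \tag{2.2}
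$$

Here $m,n\ge1$, the tensor $\mathcal B^*$ has order $N=m+n$ and CP rank at most $R$, and the inner product contracts its last $n$ modes. Put $p_{m+d}=q_d$, $p_y=\prod_{d\le m}p_d$ and $q_x=\prod_{d\le n}q_d$.

Let $y_t,x_t,\varepsilon_t$ be the vectorizations of $\mathcal Y_t,\mathcal X_t,\mathcal E_t$, and collect them as the columns of $Y,X,E$. We identify a coefficient tensor with its $p_y\times q_x$ matricization, so that (2.2) reads $Y=B^*X+E$. The prediction error of $B$ is

$$
{\rm PE}(B)=\frac1T\sum_{t=1}^T\|\langle\mathcal B-\mathcal B^*,\mathcal X_t\rangle\|_{\rm F}^2=\frac1T\|(B-B^*)X\|_{\rm F}^2 .
$$

Our bounds involve the dimensions

$$
\begin{gathered}
D_y=R\sum_{d=1}^mp_d,\qquad D_x=R\sum_{d=1}^nq_d,\qquad D=D_x+D_y,\\
D_*=D_x+\min(R^2,D_y),\qquad Q=\min(D_x,q_x).
\end{gathered} \tag{2.3}
$$

We always have $Q\le D_*\le D$. If $R\le\sum_dq_d$, then $D_*\le2D_x$.

## 3 High-dimensional estimation

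### 3.1 CP low-rank estimator

The set of tensors of CP rank at most $R$ need not be closed (de Silva and Lim, 2008), so a least squares minimizer may fail to exist. We therefore let $\widetilde B$ be any tensor of the form (2.1) with

$$
\|Y-\widetilde BX\|_{\rm F}^2\le\|Y-B^*X\|_{\rm F}^2+\nu^2, \tag{3.1}
$$

where $\nu$ is defined next. This includes the estimator of Li and Zheng (2025) and every sufficiently accurate approximate minimizer.

**Assumption 1** (Innovation process). For some filtration $\{\mathcal F_t\}$, the vector $x_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E\{\exp(v^\top\varepsilon_t)\mid\mathcal F_{t-1}\}\le\exp(\nu^2\|v\|_2^2/2)$ for all $v\in\mathbb R^{p_y}$.

**Assumption 2** (Predictor process). (i) The entries of $X$ are linear combinations, with fixed square-summable coefficients, of countably many independent $\sigma_x^2$-sub-Gaussian variables with mean zero and variance one. (ii) There are $0<\kappa_1\le\kappa_2$ and $L\ge1$ such that, for every unit vector $v\in\mathbb R^{q_x}$, the $T\times T$ matrix $\Gamma_v={\rm var}(X^\top v)$ satisfies

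$$
\|\Gamma_v\|_{\rm op}\le L\kappa_2,\qquad\sum_{i=1}^T\min\{\lambda_i(\Gamma_v),L\kappa_1\}\ge T\kappa_1 .
$$

Write $\kappa=\kappa_2/\kappa_1$. For $L=1$, part (ii) says that $\kappa_1I\preceq\Gamma_v\preceq\kappa_2I$. Larger values of $L$ accommodate lagged predictors.

Li and Zheng (2025) take $\varepsilon_t=\Sigma_\varepsilon^{1/2}\xi_t$, where $\xi_t$ has independent standardized $\sigma^2$-sub-Gaussian coordinates and is independent of $(x_t,\xi_{t-1},x_{t-1},\dots)$. They also take $x_t$ to be a stationary sub-Gaussian linear process whose spectral density has eigenvalues in $[\kappa_1,\kappa_2]$. (We read their moving average filter as square, which their Lemma S.1 needs.) These conditions imply ours with $\nu^2=\sigma^2\lambda_{\max}(\Sigma_\varepsilon)$ and $L=1$.

**Theorem 1** (CP low-rank estimator). *Let Assumptions 1 and 2 hold, and let $u\ge1$. If*

$$
T\ge CL\{Q\log(N\kappa)+u\},
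$$

*then with probability at least $1-3e^{-u}$, every $\widetilde B$ as above satisfies*

$$
\kappa_1\|\widetilde B-B^*\|_{\rm F}^2\le16\,{\rm PE}(\widetilde B)\lesssim\frac{\nu^2}{T}\left[D\log N+D_*\log\left\{1+\frac{\kappa L(Q+u)}T\right\}+u\right].
$$

To compare with Theorem 1 of Li and Zheng (2025), take $L=1$ and their confidence level $u\asymp D\log N$. Their condition $T\gtrsim\kappa^2D\log N$ implies ours and makes the second logarithm bounded. Both of our squared error bounds then equal theirs divided by $\kappa$. At a fixed confidence level and fixed $N$, the comparison is as follows.

| | Sample size | Bound on ${\rm PE}$ and on $\kappa_1\times$ squared estimation error |
|---|---|---|
| Li and Zheng (2025) | $\kappa^2D$ | $\nu^2\kappa D/T$ |
| Theorem 1 | $Q\log(2\kappa)$ | $\nu^2\{D+D_*\log(1+\kappa Q/T)\}/T$ |

**Remark 1** (Non-orthogonal components). The proof of Lemma S.5 in Li and Zheng (2025) takes the CP weights of a unit-norm tensor to form a unit vector. This holds for orthogonal rank-one components, but in general the weights are unbounded. We do not use that lemma. Lemma S.1 below covers arbitrary components.

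### 3.2 Sparse CP low-rank estimator

Suppose now that $\mathcal B^*$ has a representation (2.1) with $\|\beta_{r,d}\|_0\le s_d$, where $1\le s_d\le p_d$. Let $\widehat B$ be any tensor of the same form that satisfies (3.1). Define $D_y^s,D_x^s,D^s,D_*^s$ by (2.3), with each mode dimension replaced by its sparsity level, and put

$$
S=R\sum_{d=1}^Ns_d\log\frac{eNp_d}{s_d},\qquad S_x=R\sum_{d=m+1}^Ns_d\log\frac{eNp_d}{s_d}.
$$

**Theorem 2** (Sparse CP low-rank estimator). *Let Assumptions 1 and 2 hold, and let $u\ge1$. If $T\ge CL(S_x+D_x^s\log\kappa+u)$, then with probability at least $1-3e^{-u}$, every such $\widehat B$ satisfies*

$$
\kappa_1\|\widehat B-B^*\|_{\rm F}^2\le16\,{\rm PE}(\widehat B)\lesssim\frac{\nu^2}{T}\left[S+D_*^s\log\left\{1+\frac{\kappa L(S_x+u)}T\right\}+u\right].
$$

Up to logarithms, Theorem 2 of Li and Zheng (2025) has the rate $\nu^2\kappa R\prod_ds_d/T$, whereas ours is $\nu^2R\sum_ds_d/T$.

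### 3.3 Application to tensor autoregression

In a tensor autoregression of order $L$, we have $y_t=\sum_{\ell=1}^LB_\ell^*y_{t-\ell}+\varepsilon_t$ and $x_t=(y_{t-1}^\top,\dots,y_{t-L}^\top)^\top$. Let $\varepsilon_t=\Sigma_\varepsilon^{1/2}\xi_t$ with $\Sigma_\varepsilon$ positive definite. All coordinates of all $\xi_t$ are independent, standardized and $\sigma^2$-sub-Gaussian. Define the power series $\Psi(z)=\sum_{j\ge0}\Psi_jz^j=(I-\sum_\ell B_\ell^*z^\ell)^{-1}$.

**Corollary 1** (Tensor autoregression). *Theorems 1 and 2 hold with $L$ equal to the lag order, $\sigma_x=\sigma$ and $\nu^2=\sigma^2\lambda_{\max}(\Sigma_\varepsilon)$ in each of the following cases.*

*(i) The process is the stationary solution of a stable recursion, and $\kappa_1,\kappa_2$ bound the eigenvalues of $\Psi(z)\Sigma_\varepsilon\Psi(z)^{\mathsf H}$ on $|z|=1$.*

*(ii) The recursion holds for $t>-L$, with $y_t=0$ for $t\le-L$, and*

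$$
\kappa_1=\frac{\lambda_{\min}(\Sigma_\varepsilon)}{(1+\sum_\ell\|B_\ell^*\|_{\rm op})^2},\qquad\kappa_2=\lambda_{\max}(\Sigma_\varepsilon)\Big(\sum_{j<T+L}\|\Psi_j\|_{\rm op}\Big)^2 .
$$

In case (i), the requirement $T\gtrsim L^2\kappa^2D\log N$ of Li and Zheng (2025, Corollary 1) becomes $T\gtrsim LQ\log(N\kappa)$ at a fixed confidence level. Case (ii) needs no stability. If the impulse responses grow polynomially, as with unit roots, then $\log\kappa$ grows only like $\log T$.

### 3.4 Minimax lower bounds

Let $\mathcal M$ be the class of models (2.2) with CP rank at most $R$ in which $\{(x_t,\varepsilon_t)\}_{t\in\mathbb Z}$ is a centered stationary Gaussian process with two properties:

- The error $\varepsilon_t\sim N(0,\nu^2I)$ is independent of $(x_t,\varepsilon_{t-1},x_{t-1},\dots)$.
- The predictor is $x_t=\sum_{j\ge1}\Phi_j\epsilon_{t-j}$ for a standard Gaussian white noise $\{\epsilon_t\}$ and absolutely summable square matrices $\Phi_j$. The function $\Phi(z)=\sum_j\Phi_jz^j$ satisfies $\kappa_1I\preceq\Phi(z)\Phi(z)^{\mathsf H}\preceq\kappa_2I$ on $|z|=1$.

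These models satisfy Assumptions 2 and 3 of Li and Zheng (2025), and hence ours with $L=1$. Put

$$
\Lambda=\min\{\log(1+\kappa Q/T),\ Q,\ T/Q\}.
$$

**Theorem 3** (Minimax lower bounds). *Suppose that $R\le\sum_{d\le n}q_d$, $R\max_{d\le N}p_d\le p_yq_x$ and $T\ge Q$. There is $c_N>0$, depending only on $N$, such that every estimator $\check B$ satisfies*

$$
\sup_{\mathcal M}\mathbb P\left\{{\rm PE}(\check B)\ge c_N\nu^2\,\frac{D+D_x\Lambda}T\right\}\ge\frac34,
$$

$$
\sup_{\mathcal M}\mathbb P\left\{\kappa_1\|\check B-B^*\|_{\rm F}^2\ge c_N\nu^2\left(\frac DT+\frac{D_xQ\Lambda^2}{T^2}\right)\right\}\ge\frac34 .
$$

The second condition on $R$ costs nothing, since no tensor has CP rank above $p_yq_x/\max_dp_d$.

**Corollary 2** (Optimal rate and sample size). *Let $N$ be fixed, let $R$ be as in Theorem 3, and let $\kappa\le e^Q$.*

*(i) If $T\ge CQ\log(N\kappa)$, the minimax rate in probability of the prediction error over $\mathcal M$ is*

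$$
\frac{\nu^2}T\left\{D+D_x\log\left(1+\frac{\kappa Q}T\right)\right\},
$$

*and $\widetilde B$ attains it.*

*(ii) If $Q\le T\le Q\log\kappa$, every estimator satisfies $\sup_{\mathcal M}\mathbb P\{\kappa_1\|\check B-B^*\|_{\rm F}^2\ge c_N\nu^2/4\}\ge3/4$.*

The lower bound comes from feedback. We construct a filter of past shocks and a filter of present and future shocks that coincide outside a narrow frequency band. The first generates the predictors, and the second enters the errors. Signal and noise then cancel in the response outside the band, while the band contains too few effective observations to identify the coefficient.

For least squares itself, the logarithm is also needed in the estimation error.

**Proposition 1** (Sharpness of the estimation error bound). *Let $m=n=p_1=R=1$, and let $\widetilde B$ be the ordinary least squares estimator. If $\Lambda\ge C$, there is a model in $\mathcal M$ under which $\kappa_1\|\widetilde B-B^*\|_{\rm F}^2\ge c\nu^2D_x\Lambda/T$ with probability at least $3/4$.*

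## 4 Conclusion and discussion

Persistence of the predictors costs only a logarithm in CP low-rank tensor stochastic regression. In the range of Corollary 2, this cost is exact for both the prediction error and the sample size.

Several questions remain. The minimax upper and lower bounds for the squared estimation error agree when $D_x\Lambda\lesssim D$ or $T\asymp Q\log(2\kappa)$. Between these regimes they can differ by a factor of order at most $\log(2\kappa)$, and Proposition 1 shows that an improved upper bound would need a different estimator. We have not shown sharpness for $\kappa>e^Q$, for $R>\sum_dq_d$, or in the order $N$. Finally, like Li and Zheng (2025), we give no guarantee that an efficient algorithm attains (3.1).

# Supplement

## S1 Technical proofs

### S1.1 Notations

A subset of a finite-dimensional real vector space is a *$(k,h)$-cone* if it is closed under multiplication by real scalars and is a union of at most $e^h$ images of polynomial maps on $\mathbb R^k$ of degree at most $N$. A linear image of a $(k,h)$-cone $\mathcal C$ is again a $(k,h)$-cone, and the difference set $\mathcal C-\mathcal C$ is a $(2k,2h)$-cone. A norm is called Euclidean if it comes from an inner product.

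We use five standard facts.

**(F1)** Any $b\ge k$ real polynomials of degree at most $N$ in $k$ variables realize at most $(4eNb/k)^k$ sign vectors in $\{-1,1\}^b$ (Warren, 1968, Theorem 3).

**(F2)** Let $\epsilon$ be the sequence in Assumption 2(i), and let $M\succeq0$ have finite rank. For $t>0$, with probability at least $1-2e^{-t}$,

$$
|\epsilon^\top M\epsilon-{\rm tr}M|\lesssim\sqrt{t\|M\|_{\rm op}{\rm tr}M}+t\|M\|_{\rm op}.
$$

This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013), passing to the limit for infinite sequences. In particular, $\mathbb P(\epsilon^\top M\epsilon<{\rm tr}M/2)\le2\exp(-c\,{\rm tr}M/\|M\|_{\rm op})$.

**(F3)** If $W$ has $q$ independent $N(0,\Sigma)$ rows, then with probability at least $1-2e^{-q}$,

$$
\|WW^\top-({\rm tr}\Sigma)I\|_{\rm op}\lesssim\sqrt{q\|\Sigma\|_{\rm op}{\rm tr}\Sigma}+q\|\Sigma\|_{\rm op}.
$$

This is (F2) combined with a $1/4$-net of the unit sphere.

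**(F4)** Under Assumption 1, for a fixed matrix $A$ and $b,t>0$,

$$
\mathbb P\{|\langle E,AX\rangle|>\nu b\sqrt{2t},\ \|AX\|_{\rm F}\le b\}\le2e^{-t}.
$$

This is Markov's inequality for the supermartingales $\exp\sum_s(\lambda\varepsilon_s^\top Ax_s-\lambda^2\nu^2\|Ax_s\|_2^2/2)$ with $\lambda=\pm\sqrt{2t}/(\nu b)$.

**(F5)** If $O$ is uniform on the orthogonal group in dimension $q\ge3$, then $\mathbb P(\langle M,O\rangle\ge t)\le\exp(-cqt^2/\|M\|_{\rm F}^2)$ for $t>0$. This follows by applying Meckes (2019, Theorem 5.17) to each coset of the rotation group.

### S1.2 Auxiliary lemmas

The first lemma combines (F1) with the random extraction argument of Dudley (1978). Khavari and Rabusseau (2021) used (F1) to bound VC dimensions of tensor models.

**Lemma S.1** (Covering number). *Let $\mathcal C$ be a $(k,h)$-cone, $|\cdot|$ a Euclidean norm, and $0<\delta\le1$. Then $\{a\in\mathcal C:|a|=1\}$ contains a $\delta$-net of itself with log-cardinality at most $h+Ck\log(N/\delta)$.*

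*Proof.* It suffices to treat the image of one polynomial map $F$. Let $a_1,\dots,a_J$ be unit vectors in this image with pairwise distances above $\delta$. For a standard Gaussian vector $g$, the signs of $\langle g,a_i\rangle$ and $\langle g,a_j\rangle$ differ with probability equal to the angle between $a_i$ and $a_j$ divided by $\pi$. This is at least $\delta/\pi$.

Draw $b=k+\lceil2\pi\delta^{-1}\log J\rceil$ independent copies $g_l$. Since $\binom J2e^{-b\delta/\pi}<1$, some realization assigns distinct sign vectors in $\{-1,1\}^b$ to all $J$ points. Apply (F1) to the polynomials $\langle g_l,F(\cdot)\rangle$. With $z=J^{1/k}$, this gives

$$
z\le4eN(2+2\pi\delta^{-1}\log z)\le CN\delta^{-1}\sqrt z .
$$

Hence $J\le(CN/\delta)^{2k}$. A maximal separated set is a net, and $N/\delta\ge2$. ∎

**Lemma S.2** (Chaining). *Let $\mathcal C$ be a $(k,h)$-cone, $|\cdot|$ a fixed Euclidean norm, $u\ge1$, and $t_0=k\log N+h+u$. Suppose that a random seminorm $Z$ and an event $\Omega$ satisfy*

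$$
\mathbb P\{Z(a)>\sqrt t\,|a|,\ \Omega\}\le2e^{-t}\qquad\text{for all }a\in\mathcal C-\mathcal C,\ t\ge t_0 .
$$

*Then $\mathbb P\{Z(a)>C\sqrt{t_0}\,|a|\text{ for some }a\in\mathcal C,\ \Omega\}\le e^{-u}$.*

*Proof.* For a unit vector $a\in\mathcal C$ and $j\ge0$, let $\pi_ja$ be a nearest point in the $2^{-j}$-net of Lemma S.1, and put $\pi_{-1}a=0$. The increments $\pi_ja-\pi_{j-1}a$ lie in $\mathcal C-\mathcal C$ and have norm at most $3\cdot2^{-j}$. As $a$ varies, they take at most $e^{C'(j+1)t_0}$ values.

Apply the hypothesis to each value with $t=(C'+3)(j+1)t_0$. The total failure probability is at most $\sum_{j\ge0}2e^{-3(j+1)t_0}\le e^{-u}$. On the rest of $\Omega$, continuity of $Z$ gives $Z(a)\le\sum_j3\cdot2^{-j}\sqrt{(C'+3)(j+1)t_0}\lesssim\sqrt{t_0}$. ∎

At the sample sizes of Theorem 1, the sample Gram matrix need not be close to its mean. The next lemma instead bounds it on both sides by multiples of a fixed quadratic form. As in the small-ball method (Mendelson, 2015), the lower bound is obtained by truncation.

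**Lemma S.3** (Two-sided design bound). *Let Assumption 2 hold, let $\mathcal V\subset\mathbb R^{q_x}$ be a $(k,h)$-cone, and let $u\ge1$. Suppose that $T\ge C_0L\{k\log(N\kappa)+h+u\}$ for a sufficiently large constant $C_0$. Then there is a nonrandom $K\ge1$ with*

$$
\log(NK)\lesssim\log N+\log\{1+\kappa L(k+h+u)/T\} \tag{S1}
$$

*and the following property. Define $|v|_*^2=T\kappa_1\|v\|_2^2+K^{-1}\mathbb E\|X^\top v\|_2^2$. For a constant $C_1\ge1$, with probability at least $1-2e^{-u}$,*

$$
|v|_*^2/16\le\|X^\top v\|_2^2\le C_1K|v|_*^2\qquad\text{for all }v\in\mathcal V. \tag{S2}
$$

*Proof.* Let $K$ be the smallest number in $[1,\infty)$ such that

$$
KT\ge C_0\kappa L\{k\log(NK)+h+u\}. \tag{S3}
$$

The value $\kappa$ satisfies this inequality, so $K\le\kappa$. If $K>1$, equality holds in (S3). With $\rho=\kappa L(k+h+u)/T$, we then have $K\le C_0\rho\sqrt{NK}$, that is, $K\le C_0^2\rho^2N$. This proves (S1).

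*Upper bound.* Let $t_0=2k\log N+2h+u$. By (F2), for any fixed $v$ and $t\ge t_0$, with probability at least $1-2e^{-t}$,

$$
\|X^\top v\|_2^2\le Ct\left(t_0^{-1}\mathbb E\|X^\top v\|_2^2+L\kappa_2\|v\|_2^2\right).
$$

Apply Lemma S.2 to $\mathcal V-\mathcal V$, and note that (S3) gives $t_0L\kappa_2\le2KT\kappa_1$. The upper bound in (S2) follows on all of $\mathcal V-\mathcal V$, with probability at least $1-e^{-u}$. The constant $C_1$ does not depend on $C_0\ge1$.

*Lower bound.* Fix $v$ with $\|v\|_2=1$, and write $X^\top v=A\epsilon$, so that $AA^\top=\Gamma_v$. Let $\lambda_0=L\kappa_2/K\ge L\kappa_1$. Form $M$ from $A^\top A$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\lambda_0)$. Then $\|X^\top v\|_2^2\ge\epsilon^\top M\epsilon$.

Assumption 2(ii) gives ${\rm tr}M\ge T\kappa_1$. Since all eigenvalues of $\Gamma_v$ are at most $K\lambda_0$, we also have ${\rm tr}M\ge{\rm tr}\Gamma_v/K$. Thus ${\rm tr}M\ge|v|_*^2/2$ and ${\rm tr}M/\|M\|_{\rm op}\ge KT/(\kappa L)$. By (F2),

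$$
\mathbb P(\|X^\top v\|_2<|v|_*/2)\le2\exp\{-cKT/(\kappa L)\}.
$$

By homogeneity, this holds for every fixed $v$.

Take a $(16C_1K)^{-1/2}$-net of $\{v\in\mathcal V:|v|_*=1\}$. By Lemma S.1, its log-cardinality is at most $h+Ck\log(NK)$. For $C_0$ large, (S3) and a union bound give $\|X^\top v\|_2\ge1/2$ on the net with probability at least $1-e^{-u}$. The upper bound on $\mathcal V-\mathcal V$ then gives $\|X^\top v\|_2\ge1/2-1/4$ for all $v\in\mathcal V$ with $|v|_*=1$. ∎

For the last lemma, $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and unit white noise has spectral density one. If a scalar process has spectral density $f$, the covariance matrix of $T$ consecutive values is $\Gamma(f)=\int f(\omega)e_\omega e_\omega^{\mathsf H}$, where $e_\omega=(e^{i\omega t})_{t=1}^T$. The proof uses the classical construction of an outer function with prescribed modulus (Garnett, 1981).

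**Lemma S.4** (Filters that agree outside a band). *Let $q$ be a positive integer such that $\Lambda_q=\min\{\log(1+\kappa q/T),q,T/q\}\ge C_*$, a sufficiently large absolute constant. Put*

$$
r=\lfloor q/32\rfloor,\qquad w=\frac r{e^2T},\qquad\tau=\frac{\Lambda_q}{128},\qquad a=\frac{\tau w}{2\pi}.
$$

*Then $w\le a\le1/2$, $Ta\asymp q\Lambda_q$ and $2e^{2\tau}\le\kappa w$. Moreover, there are functions $\phi=\sum_{j\ge1}\phi_je^{ij\omega}$ and $\psi=\sum_{j\le0}\psi_je^{ij\omega}$ with real absolutely summable coefficients, and an orthogonal projection $P$ on $\mathbb R^T$ of rank $r$, with the following properties.*

*(i) Everywhere, $|\psi|\le2$ and $|\phi|\le e^\tau+1$. For $|\omega|>w$, we have $\phi=\psi$ and $|\phi|\ge a/2$.*

*(ii) $a/2\le\int|\psi|^2\mathbb 1_{\{|\omega|>w\}}\le\int|\psi|^2\le2a$.*

*(iii) ${\rm tr}\{P^\perp\Gamma(|\phi-\psi|^2)\}\le1$, where $P^\perp=I-P$.*

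*Proof.* For $C_*$ large, we have $r\ge q/64$ and $20\le\tau\le r/2$. The claims about $a$ follow, using $\Lambda_q\le T/q$. Since $\kappa q/T\ge e^{C_*}-1$, we also have $2e^{2\tau}\le2(1+\kappa q/T)^{1/64}\le\kappa w$.

Let $b(\omega)=\tau(1-|\omega|/w)_+$. Its Fourier coefficients $b_j=b_{-j}$ are real and absolutely summable, and $b_0=a$. Put $g=2\sum_{j\ge1}b_je^{ij\omega}$, so that $g+\bar g=2(b-a)$. Define

$$
\phi=e^g-1,\qquad\psi=e^{-2a-\bar g}-1=e^{g-2b}-1 .
$$

Expanding $e^g$ and $e^{-\bar g}$ shows that the Fourier series have the stated form. We have $|1+\phi|=e^{b-a}$ and $|1+\psi|=e^{-a-b}$. The difference $\phi-\psi=e^g(1-e^{-2b})$ vanishes for $|\omega|>w$ and has modulus at most $e^\tau$. Together with $1-e^{-a}\ge a/2$, this proves (i).

Since $\int(1+\psi)=e^{-2a}$,

$$
\int|\psi|^2=1-2e^{-2a}+e^{-2a}\int e^{-2b}\in\left[1-e^{-2a}-\frac w\pi,\ 1-e^{-2a}\right].
$$

Here $a\le1-e^{-2a}\le2a$, and the band $|\omega|\le w$ contributes at most $4w/\pi$ to the integral. As $5w/\pi=10a/\tau\le a/2$, (ii) follows.

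Let $P$ project onto the polynomials of degree less than $r$ on $\{1,\dots,T\}$. For $|\omega|\le w$ and $t\le T$, the Taylor polynomial of $e^{i\omega t}$ of degree $r-1$ has error at most $(wT)^r/r!\le(ewT/r)^r=e^{-r}$. Therefore

$$
{\rm tr}\{P^\perp\Gamma(|\phi-\psi|^2)\}=\int|\phi-\psi|^2\|P^\perp e_\omega\|_2^2\le\frac w\pi e^{2\tau}Te^{-2r}\le re^{-r}\le1 .
$$

This proves (iii). ∎

### S1.3 Proofs of Theorems 1 and 2

We treat both theorems together, taking $s_d=p_d$ for Theorem 1 and dropping the superscript $s$. Put

$$
H=R\sum_{d=1}^N\log\binom{p_d}{s_d},\qquad H_x=R\sum_{d=m+1}^N\log\binom{p_d}{s_d}.
$$

The parameter set is a $(D,H)$-cone, so its difference set $\mathcal C$ is a $(2D,2H)$-cone. Let $\mathcal V_j\subset\mathbb R^{q_x}$ consist of the sums of $j$ vectorized tensors $\beta_{m+1}\circ\cdots\circ\beta_N$ with $\|\beta_d\|_0\le s_d$. This is a $(jD_x,jH_x)$-cone.

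Apply Lemma S.3 to $\mathcal V_{6R}$. For Theorem 1 with $q_x<D_x$, apply it instead to the $(q_x,0)$-cone $\mathbb R^{q_x}$. Its sample size condition follows from that of the relevant theorem. Let $\Omega$ be the event (S2). For a matrix $A$ with $q_x$ columns, let $|A|_*^2$ be the sum of $|\cdot|_*^2$ over its rows. On $\Omega$,

$$
|A|_*^2/16\le\|AX\|_{\rm F}^2\le C_1K|A|_*^2\quad\text{whenever all rows of $A$ lie in }\mathcal V_{6R}. \tag{S4}
$$

**Step 1: discretizing the predictor side.** We construct nonrandom subspaces $\mathcal L_1,\dots,\mathcal L_J$ of $\mathbb R^{p_y\times q_x}$, and a nonrandom finite family $\mathcal G_j$ of Euclidean norms on each $\mathcal L_j$, with four properties.

- (a) Every row of every matrix in $\mathcal L_j$ lies in $\mathcal V_{2R}$.
- (b) Every $\Delta\in\mathcal C$ is within $|\cdot|_*$-distance $K^{-1/2}|\Delta|_*$ of some $\mathcal L_j$.
- (c) On $\Omega$, each $\mathcal G_j$ contains a norm with $\|AX\|_{\rm F}\le|A|\le2\|AX\|_{\rm F}$ for all $A\in\mathcal L_j$.
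- (d) The number $J'=\sum_j(1+\#\mathcal G_j)$ satisfies $\log J'\lesssim H+D_*\log(NK)$.

Suppose first that $R^2\le D_y$. Consider the matrices $MV^\top$, where $M\in\mathbb R^{2R\times2R}$ and $V$ has $2R$ columns from $\mathcal V_1$. They form a $(2D_x+4R^2,2H_x)$-cone, because $n+1\le N$. Let $W_1,\dots,W_J$ be a $K^{-1/2}$-net of its $|\cdot|_*$-unit vectors, given by Lemma S.1. Let $\mathcal L_j$ consist of the matrices whose rows lie in the row space of $W_j$. Then (a) holds.

Any $\Delta\in\mathcal C$ can be written as $UV^\top$ with $V$ as above. Suppose that $|\Delta|_*=1$. Take the polar decomposition $U=OM$, where $M=(U^\top U)^{1/2}$ and $\|O\|_{\rm op}\le1$, and set $W=MV^\top$. Since $W^\top W=\Delta^\top\Delta$, we have $|W|_*=1$. For some $j$,

$$
|\Delta-OW_j|_*\le|W-W_j|_*\le K^{-1/2}.
$$

As $OW_j\in\mathcal L_j$, this proves (b).

Fix a $|\cdot|_*$-orthonormal basis of the row space of $W_j$, whose dimension is at most $2R$. On $\Omega$, the matrix $G$ of the form $\|X^\top v\|_2^2$ in this basis satisfies $I/16\preceq G\preceq C_1KI$. By a volume argument, the set of all such matrices contains a $1/32$-net in operator norm with at most $(CK)^{4R^2}$ elements. If $G'$ is a net point nearest to $G$, then

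$$
G\preceq G'+I/32\preceq G+I/16\preceq2G .
$$

Let $\mathcal G_j$ consist of the norms obtained by summing the quadratic forms $G'+I/32$ over rows, as $G'$ ranges over the net. This gives (c) and (d).

If instead $R^2>D_y$, then $D_*=D$. Let the $\mathcal L_j$ be the lines through the points of a $K^{-1/2}$-net of $\{\Delta\in\mathcal C:|\Delta|_*=1\}$. The form $\|AX\|_{\rm F}^2$ on each line is a $1\times1$ matrix, which we discretize in the same way using (S4). Again (a)–(d) hold.

**Step 2: a self-normalized bound.** Put

$$
\Xi=D\log N+H+D_*\log(NK)+u .
$$

Let $\Pi_j$ be the $|\cdot|_*$-orthogonal projection onto $\mathcal L_j$. Both $\Pi_j\mathcal C$ and $(I-\Pi_j)\mathcal C$ are $(2D,2H)$-cones. We apply Lemma S.2 with $Z(A)=|\langle E,AX\rangle|/(\sqrt2\nu)$, and with $u+\log J'$ in place of $u$, in the following $J'$ cases.

- For each $j$ and each norm $|\cdot|\in\mathcal G_j$, take the cone $\Pi_j\mathcal C$ and the event that $\|AX\|_{\rm F}\le|A|$ for all $A\in\mathcal L_j$.
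- For each $j$, take the cone $(I-\Pi_j)\mathcal C$, the norm $\sqrt{C_1K}\,|\cdot|_*$ and the event $\Omega$. By (a), differences of elements of this cone have rows in $\mathcal V_{6R}$, so (S4) applies to them.

In every case, (F4) verifies the hypothesis of the lemma. All $J'$ conclusions therefore hold outside an event of probability at most $e^{-u}$. Work on $\Omega$ outside this event.

Given $\Delta\in\mathcal C$, choose $j$ by (b) and a norm by (c), and let $\Delta'=\Delta-\Pi_j\Delta$. By (S4),

$$
\|\Delta'X\|_{\rm F}\le\sqrt{C_1K}\,|\Delta'|_*\le\sqrt{C_1}\,|\Delta|_*\le4\sqrt{C_1}\,\|\Delta X\|_{\rm F}.
$$

Hence $\|(\Pi_j\Delta)X\|_{\rm F}\lesssim\|\Delta X\|_{\rm F}$ as well, and

$$
|\langle E,\Delta X\rangle|\lesssim\nu\sqrt\Xi\left\{\|(\Pi_j\Delta)X\|_{\rm F}+\sqrt K\,|\Delta'|_*\right\}\lesssim\nu\sqrt\Xi\,\|\Delta X\|_{\rm F}. \tag{S5}
$$

**Step 3: conclusion.** Let $\Delta\in\mathcal C$ be the estimation error. By (3.1), $\|\Delta X\|_{\rm F}^2\le2\langle E,\Delta X\rangle+\nu^2$. Then (S5) gives $\|\Delta X\|_{\rm F}^2\lesssim\nu^2\Xi$, and (S4) gives

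$$
T\kappa_1\|\Delta\|_{\rm F}^2\le|\Delta|_*^2\le16\|\Delta X\|_{\rm F}^2 .
$$

It remains to bound $\Xi$ by (S1), using $D_*\le D$. For Theorem 1, we have $H=H_x=0$, and Lemma S.3 was applied with $k\le6Q$. For Theorem 2, we have $D\log N+H\le S$ and $D_x+H_x\lesssim S_x$. The total failure probability is at most $3e^{-u}$. ∎

### S1.4 Proofs of Theorem 3 and Proposition 1

By scaling, assume that $\nu=1$. Order the predictor modes so that $q_1$ is the largest.

*Proof of Theorem 3.* Each lower bound is a sum of two terms, and it suffices to establish the terms separately.

**Step 1: the term $D/T$.** Let the $x_t$ be i.i.d. $N(0,\kappa_1I)$ and independent of the errors. Fix $R$ distinct fibers along a longest mode of the coefficient tensor. The tensors supported on these fibers have CP rank at most $R$ and form a linear space of dimension $D_0=R\max_dp_d\ge D/N$. Each row of $B$ has at most $Q\le T$ free entries. Given $X$, this is therefore a Gaussian linear model whose Gram matrix $G$ is almost surely invertible, and $\mathbb EG=T\kappa_1I$.

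Use centered Gaussian priors with variance tending to infinity, and apply Anderson's inequality to the posterior. Let $g\sim N(0,I_{D_0})$ be independent of $G$. The worst-case tail probabilities of $T\,{\rm PE}(\check B)$ and $\|\check B-B^*\|_{\rm F}^2$ are then at least those of $\|g\|_2^2$ and $g^\top G^{-1}g$, respectively. Now $g^\top G^{-1}g\ge\|g\|_2^4/(g^\top Gg)$. With probability at least $3/4$, we have both $\|g\|_2^2\ge cD_0$ and $g^\top Gg\le8D_0T\kappa_1$. This proves the first term in both bounds.

If $\Lambda<nC_*$, the second terms are at most a multiple of the first, depending only on $n$, because $Q\le T$. We may thus assume that $\Lambda\ge nC_*$.

**Step 2: a free block of coefficients.** Let

$$
j=\min(R,q_x/q_1),\qquad q=jq_1,\qquad p=\min(\lfloor R/j\rfloor,q).
$$

If $j=R$, then $p=1$. Otherwise $p\le Rq_1/q_x\le p_y$. Select $p$ response coordinates and the $q$ predictor coordinates in $j$ mode-one fibers of $\mathcal X_t$. Any coefficient supported on this $p\times q$ block is a sum of $pj\le R$ fibers, so it has CP rank at most $R$.

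Using $q=\min(Rq_1,q_x)$ and $q\ge q_1\ge R/n$, we obtain

$$
Q/n\le q\le Q,\qquad pq\ge\min(Rq_1/2,q^2)\ge D_x/(2n^2),\qquad\Lambda_q\ge\Lambda/n. \tag{S6}
$$

In particular, Lemma S.4 applies. All other predictor and error coordinates will be independent Gaussian white noises with variances $\kappa_1$ and $1$, respectively.

**Step 3: the stationary models.** Let $\chi(\omega)=w+(2-|\omega|/w)_+$, so that $\int\chi\le2w$. Let $\gamma\in(0,1/4]$ be an absolute constant, fixed in Step 4. Take three independent centered stationary Gaussian processes, each with independent coordinate processes:

- $\epsilon_t\in\mathbb R^q$ with spectral density $1$;
- $\zeta_t\in\mathbb R^q$ with spectral density $\chi$;
- $\eta_t\in\mathbb R^p$ with spectral density $1-\gamma^2|\psi|^2\ge3/4$.

Put $\theta^2=(w+a^2/4)/\kappa_1$ and

$$
\bar x_t=\sum_{j\ge1}\phi_j\epsilon_{t-j}+\zeta_t,\qquad z_t=\sum_{j\le0}\psi_j\epsilon_{t-j}.
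$$

For $U\in\mathbb R^{p\times q}$ with $UU^\top=I$, define the predictors, errors and coefficient on the block by

$$
x_t=\bar x_t/\theta,\qquad\varepsilon_t=\eta_t-\gamma Uz_t,\qquad B^*=\gamma\theta U .
$$

We check that this model belongs to $\mathcal M$. The error has spectral density $I$, so it is Gaussian white noise. It is built from $\eta$ and $\{\epsilon_s:s\ge t\}$, whereas $\{x_s:s\le t\}$ is built from $\zeta$ and $\{\epsilon_s:s<t\}$. Thus $\varepsilon_t$ is uncorrelated with $(x_t,\varepsilon_{t-1},x_{t-1},\dots)$, and is independent of it by joint Gaussianity.

Each coordinate of $\bar x_t$ has spectral density $f=|\phi|^2+\chi$. Since $\chi\ge w+1$ on the band, Lemma S.4 gives

$$
w+a^2/4\le f\le2e^{2\tau}\le\kappa w .
$$

Hence $\kappa_1\le f/\theta^2\le\kappa_2$. Finally, $f$ is positive with absolutely summable Fourier coefficients. By the Wiener–Lévy theorem, $\log f$ also has absolutely summable coefficients. Spectral factorization then gives the moving average representation required in $\mathcal M$.

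Let $\bar X,Z,\eta$ be the data matrices of $\bar x_t,z_t,\eta_t$, and put $A=\bar X-Z$. The selected responses are

$$
Y_1=\gamma UA+\eta, \tag{S7}
$$

and the law of $(\bar X,Z,\eta)$ does not depend on $U$. The rows of $A$ are independent with covariance $\Gamma_A=\Gamma(|\phi-\psi|^2+\chi)$. By Lemma S.4(iii),

$$
{\rm tr}(P^\perp\Gamma_A)\le1+2wT\le q. \tag{S8}
$$

Also $\Gamma(f)\succeq\Gamma_0=\Gamma(|\psi|^2\mathbb 1_{\{|\omega|>w\}})$, where $\|\Gamma_0\|_{\rm op}\le4$ and $Ta/2\le{\rm tr}\Gamma_0\le2Ta$. Writing $\bar X=G\Gamma(f)^{1/2}$ with $G$ standard Gaussian, we have $\bar X\bar X^\top\succeq G\Gamma_0G^\top$. Since $Ta\asymp q\Lambda_q$, (F3) shows that, for $C_*$ large,

$$
\mathbb P\{\lambda_{\min}(\bar X\bar X^\top)\ge Ta/4\}\ge15/16. \tag{S9}
$$

**Step 4: $U$ cannot be estimated.** Let $\mathcal S$ be the column space of $AP$, so that $\dim\mathcal S\le r\le q/32$. Let $\Pi$ project onto $\mathcal S^\perp$. Draw $U_0$ uniformly among the $p\times q$ matrices with orthonormal rows, independently of all the processes. Given these, draw $O$ uniformly among the orthogonal matrices that fix $\mathcal S$ pointwise, and set $U=U_0O$.

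Conditionally on $O$ and the processes, $U$ is uniform. It is therefore independent of the processes, and (S7) defines a uniform mixture $\mathbb P$ of models in $\mathcal M$. Let $\mathbb P_0$ be the joint law of the data and $(Z,U_0,O)$ when (S7) is replaced by $Y_1=\gamma U_0A+\eta$.

We have $(U-U_0)AP=0$, and the covariance of $\eta$ is at least $3I/4$. Both $U$ and $U_0$ are independent of $A$, so (S8) yields

$$
{\rm KL}(\mathbb P\,\|\,\mathbb P_0)\le\tfrac23\gamma^2\,\mathbb E\|(U-U_0)AP^\perp\|_{\rm F}^2\le\tfrac83\gamma^2p\,{\rm tr}(P^\perp\Gamma_A)\le3\gamma^2pq .
$$

For an arbitrary estimator $\check U$, let $F=U_0\Pi$ and

$$
\mathcal A=\{\|\check U-U\|_{\rm F}^2\le p/8,\ \|F\|_{\rm F}^2\ge p/2\}.
$$

Under $\mathbb P_0$, condition on the data and $(Z,U_0)$. Then $O$ is still uniform on the orthogonal group of $\mathcal S^\perp$. If $\mathcal A$ is possible, fix a value $O'$ for which it holds. Any other such value $O$ satisfies

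$$
p/2\ge\|U_0(O-O')\|_{\rm F}^2=2\|F\|_{\rm F}^2-2\langle F^\top FO',O\rangle,
$$

so that $\langle F^\top FO',O\rangle\ge p/4$. The matrix $F^\top FO'$ acts on $\mathcal S^\perp$ and has Frobenius norm at most $\sqrt p$. Thus (F5) gives $\mathbb P_0(\mathcal A)\le e^{-cpq}$.

By the data processing inequality, as in Fano's method,

$$
\mathbb P(\mathcal A)\le\frac{{\rm KL}(\mathbb P\,\|\,\mathbb P_0)+\log2}{\log\{1/\mathbb P_0(\mathcal A)\}}\le\frac18
$$

for $\gamma$ small and $C_*$ large. Moreover, $\mathbb E(p-\|F\|_{\rm F}^2)\le pr/q\le p/32$, so $\mathbb P(\|F\|_{\rm F}^2<p/2)\le1/16$. Together with (S9), this shows that

$$
\mathbb P\{\|\check U-U\|_{\rm F}^2>p/8,\ \lambda_{\min}(\bar X\bar X^\top)\ge Ta/4\}\ge3/4. \tag{S10}
$$

**Step 5: the two losses.** Given $\check B$, project the $p$ selected rows of $\check BX$ onto the row space of $\bar X$, and write the result as $\gamma\check U\bar X$. The corresponding rows of $B^*X$ equal $\gamma U\bar X$. On the event in (S10),

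$$
T\,{\rm PE}(\check B)\ge\gamma^2\|(\check U-U)\bar X\|_{\rm F}^2\ge\gamma^2pTa/32\asymp pq\Lambda_q .
$$

For the estimation error, instead let $\gamma\theta\check U$ be the selected block of $\check B$. On the corresponding event,

$$
\kappa_1\|\check B-B^*\|_{\rm F}^2\ge\gamma^2pa^2/32\asymp pq^2\Lambda_q^2/T^2 .
$$

Now apply (S6), and bound the mixture probability by the supremum over $\mathcal M$. ∎

*Proof of Proposition 1.* Here $q=Q=D_x=q_1$ and $p=1$. Use the model of Step 3 with $\gamma=1/4$ and $U=v^\top$, where $v$ is the first coordinate vector. Replace $\chi$ by $\chi+a$, and take $\theta^2=a/\kappa_1$. Then $a\le f\le2e^{2\tau}\le\kappa a$, so the model still lies in $\mathcal M$.

Let $\xi\in\mathbb R^T$ be the error vector. The estimation error is $\theta\delta^\top$, where $\bar X\bar X^\top\delta=\bar X\xi$. Put $W=\bar XP^\perp$, and let $\Pi$ now project onto the orthogonal complement of the column space of $\bar XP$. Since $\Pi\bar X=\Pi W$, we have $\Pi WW^\top\delta=\Pi W\xi$. Hence

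$$
\|\delta\|_2\ge\|\Pi W\xi\|_2/\|W\|_{\rm op}^2. \tag{S11}
$$

The rows of $W$ are independent with covariance $\Sigma=P^\perp\Gamma(f)P^\perp$. From $|\phi|^2\le2|\psi|^2+2|\phi-\psi|^2$ and Lemma S.4, we get $\|\Sigma\|_{\rm op}\lesssim1$ and ${\rm tr}\Sigma\lesssim Ta$. By (F3), $\|W\|_{\rm op}^2\lesssim Ta$ with probability at least $15/16$.

Next, $\mathbb E(W\xi)=-\gamma\mu v$, where $\mu=\mathbb E(v^\top\bar XP^\perp Z^\top v)$. Write $\phi=\psi+(\phi-\psi)$, and recall that $\zeta$ is independent of $Z$. Lemma S.4 and the Cauchy–Schwarz inequality give, for $\Lambda$ large,

$$
\mu\ge Ta/2-4r-\sqrt{2Ta}\ge Ta/4 .
$$

By the Gaussian fourth moment formula, the $i$th coordinate of $W\xi$ has variance ${\rm tr}\Sigma+{\rm tr}(M_i^2)$, where $M_i$ is the cross-covariance of the $i$th row of $W$ and $\xi$. Since ${\rm var}(\xi)=I$, we have $M_iM_i^\top\preceq\Sigma$, so this variance is at most $2\,{\rm tr}\Sigma$. Thus $\|W\xi+\gamma\mu v\|_2\lesssim\sqrt{qTa}$ with probability at least $15/16$.

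Finally, the rows of $\bar X$ are exchangeable, so $\mathbb E\|(I-\Pi)v\|_2^2\le r/q$. Hence $\|\Pi v\|_2^2\ge1/2$ with probability at least $15/16$.

On the intersection of these three events, $\|\Pi W\xi\|_2\ge cTa$ for $\Lambda$ large, because $Ta\asymp q\Lambda$. Then (S11) gives $\|\delta\|_2\ge c$, and so $\kappa_1\theta^2\|\delta\|_2^2\ge c^2a\asymp q\Lambda/T$. ∎

### S1.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Assumptions 1 and 2(i) are immediate. Let $\underline y$ stack $y_{1-L},\dots,y_{T-1}$. We first show that $\kappa_1I\preceq{\rm var}(\underline y)\preceq\kappa_2I$. In case (i), this follows from the spectral representation. In case (ii), the stacked errors equal $G\underline y$ for a block triangular Toeplitz matrix $G$. The claim follows from $\|G\|_{\rm op}\le1+\sum_\ell\|B_\ell^*\|_{\rm op}$ and $\|G^{-1}\|_{\rm op}\le\sum_{j<T+L}\|\Psi_j\|_{\rm op}$.

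For a unit vector $v$ with lag blocks $v_1,\dots,v_L$, write $X^\top v=M\underline y$. Then $\|M\|_{\rm F}^2=T$ and $\|M\|_{\rm op}\le\sum_\ell\|v_\ell\|_2\le\sqrt L$. Since $\kappa_1MM^\top\preceq\Gamma_v\preceq\kappa_2MM^\top$, we obtain $\|\Gamma_v\|_{\rm op}\le L\kappa_2$ and

$$
\sum_i\min\{\lambda_i(\Gamma_v),L\kappa_1\}\ge\kappa_1\sum_i\lambda_i(MM^\top)=T\kappa_1 .
$$

This is Assumption 2(ii). ∎

*Proof of Corollary 2.* For (i), Theorem 1 with $L=1$ and $u=3$ gives the upper bound with probability above $3/4$, since $D_*\le2D_x$. Moreover,

$$
\log(1+\kappa Q/T)\le\log(2\kappa)\le\min(2Q,T/Q).
$$

Hence $\Lambda\ge\frac12\log(1+\kappa Q/T)$, and Theorem 3 gives the matching lower bound.

For (ii), we have $\kappa Q/T\ge\kappa/\log\kappa\ge\sqrt\kappa$ and $Q\ge\log\kappa\ge T/Q$. Hence $\Lambda\ge T/(2Q)$, and $D_xQ\Lambda^2/T^2\ge D_x/(4Q)\ge1/4$. The second bound of Theorem 3 completes the proof. ∎
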